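\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharing Auxiliary Gaussian Vectors Across Regularizers:\\
A Tight Bound for the Convex Gaussian Min--Max Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Convex Gaussian Min--max Theorem (CGMT) trades a Gaussian design matrix for a pair of Gaussian vectors. Malik and Hassibi showed that if this pair makes the auxiliary and primary optimizations share their solution, then it is the noise in the two channels of approximate message passing (AMP). Their pair may depend on the regularizer. We determine how far this dependence can be removed.

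We study least squares with an i.i.d.\ Gaussian design in the proportional limit $m/n\to\delta$, with an i.i.d.\ signal of finite third moment and nonzero i.i.d.\ noise of finite variance. We consider all separable convex regularizers minimized at zero, with a fixed positive lower bound on their curvature if $\delta\le1$. Suppose that the auxiliary vectors for all these regularizers lie in the span of $k$ pairs, with $k$ large and fixed. Then the best possible worst-case normalized distance between the auxiliary and primary solutions is of order $(\log k)^{-3/2}$. Accuracy $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-2/3}))$ pairs. The lower bound allows the vectors to depend arbitrarily on the data. The upper bound is attained by independent standard Gaussian vectors. The same bound governs the number of matrix--vector products needed to approximate all these estimators at once.
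\end{abstract}

\section{Introduction}

Many estimation problems ask for a vector $x_0\in\R^n$ given $y=Ax_0+w\in\R^m$, where $A$ is a known design and $w$ is noise. A standard estimator is
\begin{equation}\label{eq:rlr}
\hat x_f=\argmin_{x\in\R^n}J_f(x),\qquad
J_f(x):=\tfrac12\norm{y-Ax}^2+F(x),\qquad
F(x):=\sum_{i=1}^nf(x_i),
\end{equation}
where $f$ is convex and absorbs the regularization parameter. When $A$ is Gaussian and $m$ is proportional to $n$, two methods describe $\hat x_f$ precisely. One is the CGMT \cite{gordon,stojnic,toh,tah}. The other is AMP with its state evolution \cite{dmm,bm,jm}.

With $e=x-x_0$, problem \eqref{eq:rlr} is the Primary Optimization (PO)
\begin{equation}\label{eq:po}
\min_e\max_u\ \Bigl\{-u^\top Ae+u^\top w-\tfrac12\norm u^2+F(x_0+e)\Bigr\},
\end{equation}
whose solution is $e_f=\hat x_f-x_0$, $u_f=y-A\hat x_f$. The CGMT compares it with the Auxiliary Optimization (AO)
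\begin{equation}\label{eq:ao}
\min_e\max_u\ \Bigl\{\frac{\norm e}{\sqrt m}g^\top u-\frac{\norm u}{\sqrt m}h^\top e+u^\top w-\tfrac12\norm u^2+F(x_0+e)\Bigr\},
\end{equation}
where $g\in\R^m$ and $h\in\R^n$ are standard Gaussian. Malik and Hassibi \cite{mh} assume that $(g,h)$ can be chosen so that \eqref{eq:po} and \eqref{eq:ao} have the same solution. Under this assumption and some regularity conditions, they obtain the AMP fixed-point equations. They also identify $h$ and $g$ with the noise in the AMP channels $v^*\approx x_0+\tau_*h$ and $z^*\approx w+\sigma_*g$.

In that statement the regularizer comes first and the pair $(g,h)$ second. The AO, however, can be solved for every $f$ from a single pair. If one pair matched the PO for all $f$, then one AMP run would supply a Gaussian observation of $x_0$ from which every estimator \eqref{eq:rlr} could be read off by scalar denoising. It is known that one pair is not enough: the channel noises of two estimators are only partly correlated \cite{cad,koriyama}. This leads to the question we study. \emph{How many pairs are needed to match the AO to the PO, to accuracy $\varepsilon$, for all regularizers at once?}

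Earlier work does not give this number. The joint limits in \cite{cad,koriyama} concern finitely many estimators at a time. The LASSO characterization in \cite{mm} is uniform in the regularization parameter, but describes one estimator at a time. The whole class of convex penalties is studied in \cite{barriers}, where the object is the smallest achievable risk. Approximation of families of optimizers has been studied for one or finitely many parameters \cite{giesen,mairal,blechschmidt,dong}, whereas here the parameter is the function $f$. We know of no earlier bound on how the number of pairs grows as $\varepsilon\to0$.

Our proofs use several known ideas. The entropy of Lipschitz classes is due to Kolmogorov and Tikhomirov \cite{kt}. Tree expansions of AMP appear in \cite{blm}, and Mehler's formula is linked to branching processes in \cite{liang}. Starting AMP at its limiting variance is a device from \cite{dm}. The algorithmic section uses the greedy determinant argument of \cite{dpw} and Gaussian conditioning as in \cite{bm,braverman}.

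\subsection{Contributions}
The results hold under Assumption~\ref{asm:main}, for each large fixed $k$ as $n\to\infty$. None of them assumes that the AO and PO solutions match.
\begin{enumerate}
\item Auxiliary vectors that span $k$ dimensions leave a matching error of at least $c(\log k)^{-3/2}$ for some smooth, strongly convex regularizer. This holds however the vectors are chosen (Theorem~\ref{thm:match}(i)).

\item The bound is attained. One can couple $k$ independent Gaussian pairs with $A$ so that the error is at most $C(\log k)^{-3/2}$ for all regularizers in the class simultaneously (Theorem~\ref{thm:match}(ii)).

\item Both statements come from the Kolmogorov widths of the AMP channel noises, which we determine up to constant factors. The noises have covering number $\exp(\Theta(1/\varepsilon))$ at accuracy $\varepsilon$, but lie within $\varepsilon$ of a space of dimension only $\exp(\Theta(\varepsilon^{-2/3}))$ (Theorem~\ref{thm:width}).

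\item The best algorithm that multiplies by $A$ or $A^\top$ a total of $k$ times, and then estimates every $\hat x_f$, also has error of order $(\log k)^{-3/2}$ (Theorem~\ref{thm:query}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} fixes the model and recalls what we need from AMP and the CGMT. Section~\ref{sec:main} states the bounds on matching and on the channel noises. Section~\ref{sec:alg} treats algorithms. All proofs are in the appendices.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}
The symbol $\norm\cdot$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a random variable. The variable $Z$ is standard normal and independent of everything else. Scalar maps act on vectors coordinatewise, and $\prox_f(v)=\argmin_x\{\frac12(x-v)^2+f(x)\}$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

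The Kolmogorov width of a subset $S$ of a Hilbert space is
\[
d_k(S):=\inf_{\dim E\le k}\ \sup_{a\in S}\ \dist(a,E).
\]
Projecting $E$ onto the closed span of $S$ shows that $d_k(S)$ depends only on the inner products within $S$. For a finite set it is a continuous function of the Gram matrix, since the set is isometric to the columns of the square root of that matrix.

\subsection{Problem Setup}
Let $m/n\to\delta\in(0,\infty)$. The entries of $A$ are i.i.d.\ $\mathcal N(0,1/m)$. The entries of $x_0$ and $w$ are i.i.d.\ copies of $X_0$ and $W$, and $A,x_0,w$ are independent. Fix $\rho\ge0$. Let $\F$ be the class of all proper closed $f:\R\to(-\infty,\infty]$ that are minimized at zero and for which $f(x)-\rho x^2/2$ is convex.

\begin{assumption}\label{asm:main}
$\E|X_0|^3<\infty$ and $0<\sigma_w^2:=\E W^2<\infty$. Moreover, $\rho>0$ or $\delta>1$.
\end{assumption}

For $\delta>1$ we may take $\rho=0$, so that $\F$ contains the LASSO and interval constraints around zero. The positive constants $c,C,k_0$ may change from line to line. They depend only on $\delta$, $\rho$, and upper bounds on $\E|X_0|^3$, $\sigma_w$ and $1/\sigma_w$.

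\subsection{AMP Analysis}
For a Lipschitz denoiser $\eta$, the stationary scalar equations are
\begin{equation}\label{eq:scalar}
\tau^2=\sigma_w^2+\frac1\delta\E\bigl(\eta(X_0+\tau Z)-X_0\bigr)^2,\qquad
\mu=1-\frac1\delta\E\,\eta'(X_0+\tau Z).
\end{equation}
In the notation of \cite{mh}, $\tau=\tau_*$ and $\mu=\beta_*/\tau_*$. We use state evolution for several AMP runs that share one matrix.

\begin{theorem}[Joint state evolution \cite{bm,jm,gb}]\label{thm:se}
Let $(\eta_a,\tau_a,\mu_a)$, $a\le M$, satisfy \eqref{eq:scalar}, with each $\eta_a$ Lipschitz. Put $\sigma_a^2=\tau_a^2-\sigma_w^2$, and let $\zeta\sim\mathcal N(0,I_n)$ be independent of the data. Starting from $x_a^0=x_0+\sqrt\delta\,\sigma_a\zeta$ and $z_a^{-1}=0$, iterate
\begin{equation}\label{eq:amp}
z_a^t=y-Ax_a^t+(1-\mu_a)z_a^{t-1},\qquad
v_a^t=x_a^t+A^\top z_a^t,\qquad
x_a^{t+1}=\eta_a(v_a^t).
\end{equation}
Over any fixed number of steps, the empirical laws of the rows of $(x_0,(v_a^t-x_0)_{a,t})$ and $(w,(z_a^t-w)_{a,t})$ converge to the laws of $(X_0,(\xi_a^t))$ and $(W,(\gamma_a^t))$. The convergence is in probability, in quadratic Wasserstein distance. The arrays $\xi$ and $\gamma$ are centered Gaussian and independent of $X_0$ and $W$, with
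\[
\E\xi_a^s\xi_b^t-\sigma_w^2=\E\gamma_a^s\gamma_b^t=\delta^{-1}\E U_a^sU_b^t,\qquad
U_a^0=\sqrt\delta\,\sigma_aZ,\qquad
U_a^{t+1}=\eta_a(X_0+\xi_a^t)-X_0 .
\]
\end{theorem}

The next lemma passes to the fixed points. For two estimators, its covariance equation is the full-sample case of \cite[System~1b]{koriyama}. We prove it in Appendix~\ref{app:prelim} because we need bounds that are uniform over $\F$.

\begin{lemma}\label{lem:joint}
Let Assumption~\ref{asm:main} hold. For each $f\in\F$, equations \eqref{eq:scalar} with $\eta=\prox_{f/\mu}$ have a unique solution with $\tau,\mu>0$. It satisfies $\sigma_w\le\tau_f\le C$ and $c\le\mu_f\le1$. Define
\[
\eta_f=\prox_{f/\mu_f},\qquad z_f=u_f/\mu_f,\qquad v_f=\hat x_f+A^\top z_f,
\]
so that $\hat x_f=\eta_f(v_f)$. There are centered Gaussian processes $(\xi_f)_{f\in\F}$ and $(\gamma_f)_{f\in\F}$, independent of $X_0$ and $W$, with $\norm{\xi_f}=\tau_f$ and
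\begin{equation}\label{eq:cov}
\E\xi_{f_1}\xi_{f_2}-\sigma_w^2=\E\gamma_{f_1}\gamma_{f_2}=\delta^{-1}\E U_{f_1}U_{f_2},\qquad
U_f:=\eta_f(X_0+\xi_f)-X_0 .
\end{equation}
For every finite set of regularizers, the empirical laws of $(x_0,(v_f-x_0)_f)$ and $(w,(z_f-w)_f)$ converge to those of $(X_0,(\xi_f))$ and $(W,(\gamma_f))$, in the sense of Theorem~\ref{thm:se}.
\end{lemma}

Thus $\xi_f$ and $\gamma_f$ are the limiting channel noises that \cite{mh} identifies with $\tau_*h$ and $\sigma_*g$. The vectors $e_f/\sqrt m$ and $(z_f-w)/\sqrt m$ both have the Gram matrix of $(\gamma_f)$ in the limit.

\subsection{CGMT Analysis}
Put $a(e)=w+\norm e\,g/\sqrt m$. If $a(e)\ne0$, the inner problem in \eqref{eq:ao} has the unique maximizer
\begin{equation}\label{eq:uao}
u(e)=\Bigl(\norm{a(e)}-\frac{h^\top e}{\sqrt m}\Bigr)_+\frac{a(e)}{\norm{a(e)}} .
\end{equation}
An \emph{AO solution} is a pair $(e,u(e))$ in which $e$ minimizes
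\begin{equation}\label{eq:theta}
\Theta_f(e)=\frac12\Bigl(\norm{a(e)}-\frac{h^\top e}{\sqrt m}\Bigr)_+^2+F(x_0+e).
\end{equation}

\section{Main Results}\label{sec:main}

A \emph{rank-$k$ auxiliary family} assigns a pair $(g_f,h_f)$ to each $f\in\F$. The $g_f$ must span at most $k$ dimensions, and so must the $h_f$. We also require that no $g_f$ be a multiple of $w$, so that \eqref{eq:uao} applies. The family may depend on $(A,x_0,w)$ in any way.

The family is \emph{Gaussian} if
\[
g_f=\sum_{j=1}^kp_j(f)\,g_j,\qquad h_f=\sum_{j=1}^kq_j(f)\,h_j .
\]
Here $p(f),q(f)\in\R^k$ are deterministic unit vectors, and $g_1,\dots,g_k,h_1,\dots,h_k$ are independent standard Gaussian vectors that are jointly independent of $(x_0,w)$. Each pair $(g_f,h_f)$ then has exactly the law postulated in \cite{mh}.

Given an AO solution $(e_f^{\rm AO},u_f^{\rm AO})$ for $(f,g_f,h_f)$, the matching error is
\[
\mathrm{Err}_f:=n^{-1/2}\bigl(\norm{e_f^{\rm AO}-e_f}+\norm{u_f^{\rm AO}-u_f}\bigr).
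\]

\begin{theorem}\label{thm:match}
Let Assumption~\ref{asm:main} hold, and fix $k\ge k_0$.
\begin{enumerate}
\item[(i)] There is a finite deterministic set $\mathcal H_k\subset\F$ of $C^\infty$ regularizers with $1\le f''\le C$ such that, w.h.p., every rank-$k$ auxiliary family and every choice of AO solutions satisfy
\[
\max_{f\in\mathcal H_k}\mathrm{Err}_f\ge c\,(\log k)^{-3/2}.
\]
\item[(ii)] There is a Gaussian rank-$k$ auxiliary family such that, w.h.p., AO solutions exist for all $f\in\F$ and every choice of them satisfies
\[
\sup_{f\in\F}\mathrm{Err}_f\le C\,(\log k)^{-3/2}.
\]
\end{enumerate}
\end{theorem}

So no bounded number of auxiliary vectors makes the matching hypothesis of \cite{mh} hold for all regularizers, even with an error that merely tends to zero. Part (i) also applies when $\rho=0$ and $\delta\le1$, because that class contains the one with $\rho=1$. We do not prove part (ii) in that case. The theorem does not address exact equality of the AO and PO solutions for a single regularizer.

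The next result describes the channel noises themselves.

\begin{theorem}\label{thm:width}
Let Assumption~\ref{asm:main} hold. For $k\ge k_0$,
\[
c\,(\log k)^{-3/2}\le d_{k+1}\{\gamma_f:f\in\mathcal H_k\}\le d_k\{\gamma_f:f\in\F\}\le d_k\{\xi_f:f\in\F\}\le C\,(\log k)^{-3/2}.
\]
For $0<\varepsilon\le c$, the least number of $L^2$ balls of radius $\varepsilon$ that cover $\{\xi_f:f\in\F\}$ lies between $e^{c/\varepsilon}$ and $e^{C/\varepsilon}$.
\end{theorem}

Storing $k$ channel noises and using the nearest one thus gives accuracy of order $1/\log k$. Linear combinations gain a further factor $\sqrt{\log k}$, and no more.

The exponent can be understood as follows. Proximal maps are Lipschitz, so $e^{cD}$ of them can produce noises at mutual distance about $1/D$. A Lipschitz map can also contain an oscillation of frequency $\omega$ and amplitude $1/\omega$. Evaluated in two of these channels, the oscillation has correlation about $e^{-c\omega^2/D^2}$. At $\omega\asymp D^{3/2}$ this yields $e^{cD}$ almost orthogonal components of size $D^{-3/2}$.

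For the upper bound we must show that feeding such components back through \eqref{eq:cov} creates nothing larger. We expand the noise over a subcritical branching process. We then count the monomials in the expansion, which are far fewer than the trees.

\section{Extension to Adaptive Algorithms}\label{sec:alg}

Theorem~\ref{thm:match} combines the stored vectors linearly. One might hope to do better with a nonlinear use of several AMP runs. Consider any algorithm that receives $y$ and computes at most $k$ products $Ap$ or $A^\top q$, choosing the vectors adaptively and possibly at random. With no further access to $A$, it then outputs an estimate $\tilde x_f$ for every $f\in\F$. Computation between products is free. One AMP iteration uses two products.

\begin{theorem}\label{thm:query}
Let Assumption~\ref{asm:main} hold, and fix $k\ge k_0$.
\begin{enumerate}
\item[(i)] Every such algorithm satisfies $\max_{f\in\mathcal H_k}\norm{\tilde x_f-\hat x_f}\ge c\sqrt n\,(\log k)^{-3/2}$ w.h.p.
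\item[(ii)] Some such algorithm satisfies $\sup_{f\in\F}\norm{\tilde x_f-\hat x_f}\le C\sqrt n\,(\log k)^{-3/2}$ w.h.p.
\end{enumerate}
\end{theorem}

A single regularizer in $\F$ needs only $O(\log(1/\varepsilon))$ products to reach accuracy $\varepsilon$, by proximal gradient descent. The whole class needs $\exp(\Theta(\varepsilon^{-2/3}))$.

\appendices

\section{The Joint Channel and a Net of Regularizers}\label{app:prelim}

We proceed in three stages. We first record deterministic error bounds for \eqref{eq:rlr}. We then prove Lemma~\ref{lem:joint}. Finally, we construct a net for $\F$.

\subsection{Error Bounds}
By the standard bounds on Gaussian singular values, w.h.p.\ we have $\norm A\le C$, $\norm y\le C\sqrt n$, and $\lambda_{\min}(A^\top A)+\rho\ge c$. We work on this event. Every $J_f$ is then $c$-strongly convex, so
\begin{equation}\label{eq:sc}
\norm{x-\hat x_f}\le C\norm s\qquad\text{whenever }s\in\partial J_f(x).
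\end{equation}
Define $R_f(x)=\norm{x-x^+}$, where $x^+=\prox_f(x+A^\top(y-Ax))$. The map $x\mapsto x^+$ is $C$-Lipschitz and fixes $\hat x_f$. Also, $(A^\top A-I)(x^+-x)\in\partial J_f(x^+)$. Hence
\begin{equation}\label{eq:res}
c\,R_f(x)\le\norm{x-\hat x_f}\le C\,R_f(x).
\end{equation}
Since $\prox_f(0)=0$, taking $x=0$ gives $\norm{\hat x_f}\le C\sqrt n$. By \eqref{eq:sc}, $\hat x_f$ is also $C$-Lipschitz in $y$.

\subsection{Proof of Lemma~\ref{lem:joint}}
\textbf{Existence and bounds.} For $\tau,\mu>0$, put $\eta=\prox_{f/\mu}$, $V=X_0+\tau Z$, and
\[
b=\delta^{-1}\E\eta'(V)=(\delta\tau)^{-1}\E[Z\eta(V)].
\]
The quantity $b$ is continuous in $(\tau,\mu)$, and $0\le b\le\mu/(\delta(\mu+\rho))$. Equations \eqref{eq:scalar} are equivalent to the vanishing of
\[
B_1=\tau^2(\mu+b)-\sigma_w^2-\delta^{-1}\E(\eta(V)-X_0)^2,\qquad B_2=\mu+b-1 .
\]
We have $B_2\ge0$ at $\mu=1$. By Assumption~\ref{asm:main}, $B_2\le0$ at a small constant $\mu=\mu_0$.

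The map $\eta$ is nondecreasing and $1$-Lipschitz with $\eta(0)=0$, so $\eta(V)^2\le V\eta(V)$. Gaussian integration by parts gives
\[
\E(\eta(V)-X_0)^2\le\delta b\tau^2-\E[X_0\eta(V)]+\E X_0^2\le\delta b\tau^2+C(1+\tau).
\]
Thus, for $\mu\in[\mu_0,1]$,
\[
\mu_0\tau^2-C(1+\tau)\le B_1\le(1+1/\delta)\tau^2-\sigma_w^2 .
\]
So $B_1<0$ at a small constant value of $\tau$, and $B_1>0$ at a large one. The Poincar\'e--Miranda theorem gives a common zero of $B_1$ and $B_2$ in the resulting rectangle. Since $0\le\eta'\le1$, every solution satisfies
\begin{equation}\label{eq:subcrit}
\delta^{-1}\E\,\eta'(V)^2\le1-\mu .
\end{equation}

\textbf{Convergence.} Take finitely many regularizers, each with any positive solution of \eqref{eq:scalar}, and run \eqref{eq:amp}. By Theorem~\ref{thm:se}, $\norm{\xi_a^t}=\tau_a$ for all $t$. Therefore
\[
\E\xi_a^{s+1}\xi_b^{t+1}=T_{ab}(\E\xi_a^s\xi_b^t)
\]
for a map $T_{ab}$ of $[-\tau_a\tau_b,\tau_a\tau_b]$ into itself that does not depend on $s,t$. Its derivative is $\delta^{-1}\E[\eta_a'\eta_b']$, with the derivatives evaluated in the two channels. By \eqref{eq:subcrit} and Cauchy--Schwarz, $T_{ab}$ is a strict contraction.

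It follows that $\E\xi_a^t\xi_b^t$ converges to the unique fixed point of $T_{ab}$, which is equation \eqref{eq:cov}. It also follows that $\E\xi_a^t\xi_a^{t+1}\to\tau_a^2$. Hence, dropping the index $a$, the norms of $x^{t+1}-x^t$ and $z^t-z^{t-1}$ are $o(\sqrt n)$ as $n\to\infty$ and then $t\to\infty$.

Since $\mu(v^t-x^{t+1})\in\partial F(x^{t+1})$, the recursion gives
\[
(A^\top A-\mu I)(x^{t+1}-x^t)-(1-\mu)A^\top(z^t-z^{t-1})\in\partial J_f(x^{t+1}).
\]
By \eqref{eq:sc}, $(x^t,z^t,v^t)$ approaches $(\hat x_f,z_f,v_f)$ in the same iterated limit. This proves convergence of the empirical laws. The limiting covariances are positive semidefinite and determined pair by pair, so they define the two processes.

Finally, $\norm{e_f}^2/m\to\tau^2-\sigma_w^2$ and $\norm{u_f}^2/m\to\mu^2\tau^2$ for every positive solution. The solution is therefore unique.\hfill$\square$

\subsection{Quantization and Nets}
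\begin{lemma}\label{lem:net}
Let $N\ge1$ be an integer.
\begin{enumerate}
\item[(i)] There is a map $Q_N:\R\to\R$ with at most $2N$ values such that $|Q_N(x)|\le|x|$ and $|x-Q_N(x)|\le8(1+|x|)^{3/2}/N$.
\item[(ii)] $\F$ can be partitioned into at most $e^{CN}$ cells, each with a representative, with the following property. If $\bar f$ denotes the representative of the cell of $f$, then $\norm{\xi_f-\xi_{\bar f}}\le C/N$, and w.h.p.\ $\sup_f\norm{\hat x_f-\hat x_{\bar f}}\le C\sqrt n/N$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Take the nodes $\pm t_i$, where $1+t_i=N^2/(N-i)^2$ for $0\le i<N$. Put $\Delta_i=(1+t_i)^{3/2}/N$. Then $t_{i+1}-t_i\le8\Delta_i$. Beyond the last node, $|x|\le(1+|x|)^{3/2}/N$. Rounding toward zero to a node proves (i).

For (ii), round $\prox_f(\pm t_i)$ down to a multiple of $\Delta_i$, and group the regularizers by the resulting values. The map $\prox_f$ is $1$-Lipschitz and vanishes at zero, and $\Delta_i$ is increasing. So each rounded value leaves at most $C$ choices for the next one, and there are at most $e^{CN}$ cells. Within a cell,
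\[
|\prox_f(x)-\prox_{\bar f}(x)|\le\psi(x):=\min\{C(1+|x|)^{3/2}/N,\ 2|x|\}.
\]

Let $p=\hat x_{\bar f}+A^\top u_{\bar f}$. Then $\hat x_{\bar f}=\prox_{\bar f}(p)$. Also, $p$ is a convex combination of $\eta_{\bar f}(v_{\bar f})$ and $v_{\bar f}$, so $|p|\le|v_{\bar f}|$ coordinatewise. By \eqref{eq:res},
\[
\norm{\hat x_f-\hat x_{\bar f}}\le CR_f(\hat x_{\bar f})\le C\norm{\psi(v_{\bar f})}.
\]
The function $\psi^2$ is continuous with quadratic growth. So Lemma~\ref{lem:joint} gives $\norm{\psi(v_{\bar f})}^2/n\to\E\psi(X_0+\xi_{\bar f})^2\le C/N^2$ for each of the finitely many representatives. This proves the bound on the estimators. The bound on the noises follows because $\norm{\hat x_f-\hat x_{\bar f}}/\sqrt m\to\norm{\xi_f-\xi_{\bar f}}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

By \eqref{eq:cov}, the map
\begin{equation}\label{eq:iso}
\xi_f\longmapsto(\sigma_w,\ \delta^{-1/2}U_f)\in\R\oplus L^2
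\end{equation}
preserves inner products, so it extends to a linear isometry. Likewise, $\gamma_f\mapsto\delta^{-1/2}U_f$ is an isometry. Hence $\xi_f\mapsto\gamma_f$ is a linear contraction, which proves the third inequality of the theorem. The second is immediate. We prove the first and the last in turn.

\subsection{Lower Bound}
\textbf{Step 1: the regularizers.} Let $D\ge8$ be an integer. The Varshamov--Gilbert bound \cite[Lemma~2.9]{tsybakov} gives $M\ge2^{D/8}$ words $\alpha\in\{0,1\}^D$ at mutual Hamming distance at least $D/8$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi'|\le1$. For a small constant $a>0$ and a frequency $\omega$ chosen below, define
\[
\eta_\alpha(v)=av+\frac a4\,\frac{\sin(\omega v)}\omega+\frac a{4D}\sum_{j=1}^D\alpha_j\,\phi(Dv-j).
\]
Then $\eta_\alpha(0)=0$ and $a/2\le\eta_\alpha'\le3a/2$.

For small $a$, the first equation in \eqref{eq:scalar} has a solution $\tau$ by the intermediate value theorem. The second then gives $\mu\in[1/2,1]$. Define $f_\alpha$ by
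\[
f_\alpha(0)=0,\qquad f_\alpha'(x)=\mu\bigl(\eta_\alpha^{-1}(x)-x\bigr).
\]
It is smooth and minimized at zero, and $\max\{1,\rho\}\le f_\alpha''\le2/a$ if $a$ is small enough. Also, $\prox_{f_\alpha/\mu}=\eta_\alpha$. By the uniqueness in Lemma~\ref{lem:joint}, $\eta_{f_\alpha}=\eta_\alpha$. We write $\xi_\alpha$ and $U_\alpha$ for the associated variables, and put $V_\alpha=X_0+\xi_\alpha$.

\textbf{Step 2: the noises are separated.} Since $\sigma_w\le\norm{\xi_\alpha}\le C$, the density of $V_\alpha$ is at least $c$ on $[0,2]$. Two distinct words differ in at least $D/8$ bumps. These have disjoint supports, and each has squared integral of order $D^{-3}$. Thus $\norm{\eta_\alpha(V_\alpha)-\eta_{\alpha'}(V_\alpha)}\ge c/D$. By \eqref{eq:iso},
\[
\sqrt\delta\,\norm{\xi_\alpha-\xi_{\alpha'}}=\norm{\eta_\alpha(V_\alpha)-\eta_{\alpha'}(V_{\alpha'})}\ge c/D-\norm{\xi_\alpha-\xi_{\alpha'}} .
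\]
Therefore
\begin{equation}\label{eq:sep}
\norm{\xi_\alpha-\xi_{\alpha'}}\ge c_1/D\qquad(\alpha\ne\alpha'),
\end{equation}
where $c_1$ does not depend on $\omega$. Together with Lemma~\ref{lem:net}(ii), this proves the bounds on the covering number. We now set $\omega=2D^{3/2}/c_1$.

\textbf{Step 3: almost orthogonal test variables.} Let $S_\alpha=\sin(\omega V_\alpha)$. By \eqref{eq:iso}, $\norm{\xi_\alpha+\xi_{\alpha'}}\ge2\sigma_w$. The product formula for sines and \eqref{eq:sep} give, for $\alpha\ne\alpha'$ and large $D$,
\[
|\E S_\alpha S_{\alpha'}|\le\tfrac12e^{-\omega^2\norm{\xi_\alpha-\xi_{\alpha'}}^2/2}+\tfrac12e^{-2\omega^2\sigma_w^2}\le e^{-2D}.
\]
Since $M\le2^D$, the Gram matrix of the $S_\alpha$ has norm at most $2$.

Next, write $U_\alpha=\frac a{4\omega}S_\alpha+L(V_\alpha)-X_0$, where $L$ is the linear term of $\eta_\alpha$ plus the bumps. We have $L(0)=0$, $|L'|\le C$ and $|L''|\le CD$. Condition on $X_0$ and integrate by parts twice against the Gaussian density of $V_\alpha$. This gives $|\E(L(V_\alpha)-X_0)S_\alpha|\le CD/\omega^2$. Also, $\E S_\alpha^2\ge\frac12-\frac12e^{-2\omega^2\sigma_w^2}$. Since $D/\omega\to0$, for large $D$ we obtain
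\begin{equation}\label{eq:diag}
\E U_\alpha S_\alpha\ge\frac a{10\,\omega}.
\end{equation}

\textbf{Step 4: the width.} Take $D=\lceil16\log_2(k+1)\rceil$, so that $k+1\le\sqrt M$, and set $\mathcal H_k=\{f_\alpha\}$. Let $P$ be an orthogonal projection in $L^2$ of rank at most $k+1$, and put $d=\max_\alpha\norm{U_\alpha-PU_\alpha}$. The bound on the Gram matrix gives $\sum_\alpha\norm{PS_\alpha}^2\le2(k+1)$. Summing \eqref{eq:diag} and using $\norm{U_\alpha}\le C$, we get
\[
\frac{aM}{10\,\omega}\le\sum_\alpha\E[U_\alpha\,PS_\alpha]+Md\le C\sqrt{M(k+1)}+Md .
\]
Hence $d\ge a/(10\omega)-CM^{-1/4}\ge cD^{-3/2}$ for large $k$. This is the first inequality of the theorem.

\subsection{Upper Bound}
Fix an integer $D\ge1$ and apply Lemma~\ref{lem:net}(ii) with $N=D$. We show that the noises in each cell lie within $CD^{-3/2}$ of a space of dimension at most $e^{CD}$. Adding these spaces over the $e^{CD}$ cells and taking $D=\lfloor c\log k\rfloor$ then proves the bound.

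\textbf{Step 1: regression on the representative.} Fix a cell. Let $\bar\xi$ and $\bar\eta$ belong to its representative, and put $\bar V=X_0+\bar\xi$. For $f$ in the cell, write
\[
\xi_f=\beta_f\bar\xi+s_fG_f,\qquad s_f\ge0,
\]
where the $G_f$ are standard normal and jointly independent of $(X_0,\bar\xi)$. Since $\norm{\bar\xi}\ge\sigma_w$, we have $|\beta_f-1|+s_f\le C/D$. We include $\bar\xi$ in the approximating space. It remains to approximate $s_fG_f$ when $s_f>0$.

The isometry \eqref{eq:iso} sends $s_fG_f$ to $\bigl((1-\beta_f)\sigma_w,\ \Psi_f(\bar V,\bar\xi,G_f)\bigr)$, where
\[
\Psi_f(v,\xi,G)=\delta^{-1/2}\bigl[\eta_f(v+(\beta_f-1)\xi+s_fG)-\beta_f\bar\eta(v)-(1-\beta_f)(v-\xi)\bigr].
\]
This function is $C$-Lipschitz in $v$ and $(C/D)$-Lipschitz in $\xi$. Expand it in the orthonormal Hermite polynomials $H_j$:
\[
\Psi_f(\bar V,\bar\xi,G_f)=\sum_{j\ge0}a_{f,j}\,H_j(G_f),
\]
where each $a_{f,j}$ is a function of $(\bar V,\bar\xi)$. By \eqref{eq:subcrit},
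\begin{equation}\label{eq:energy}
\sum_jj\norm{a_{f,j}}^2=\E(\partial_G\Psi_f)^2=s_f^2\,\delta^{-1}\E\,\eta_f'(X_0+\xi_f)^2\le(1-c)s_f^2 .
\end{equation}

\textbf{Step 2: a basis for the coefficients.} For $q\ge0$, let $E_q\subset L^2$ be the span of all functions of $(Q_{D2^p}(\bar V),Q_{2^p}(\bar\xi))$ with $0\le p\le q$. Then $\dim E_q\le CD4^q$. The variables $\bar V$ and $\bar\xi$ have bounded third moments. So Lemma~\ref{lem:net}(i) and the two Lipschitz bounds give
\begin{equation}\label{eq:levels}
\sum_j\dist(a_{f,j},E_q)^2\le\norm{\Psi_f(\bar V,\bar\xi,G_f)-\Psi_f(Q_{D2^q}(\bar V),Q_{2^q}(\bar\xi),G_f)}^2\le\frac C{D^24^q}.
\end{equation}
Choose an orthonormal system $(\varphi_i)$ by taking a basis of $E_0$, extending it to $E_1$, and so on. Let $q(i)$ be the stage at which $\varphi_i$ is added. By \eqref{eq:levels}, every $a_{f,j}$ lies in the closed span of this system.

A \emph{label} $\ell$ is either a pair $(j,i)$ or a special symbol $*$. Give each label an arity $j(\ell)$, a weight $\wt(\ell)$, and an amplitude $\theta_f(\ell)$:
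\[
\begin{array}{llll}
\ell=(j,i):&j(\ell)=j,&\wt(\ell)=j+2^{q(i)},&\theta_f(\ell)=\E[a_{f,j}\varphi_i]/s_f,\\[2pt]
\ell=*:&j(\ell)=0,&\wt(\ell)=1,&\theta_f(\ell)=(1-\beta_f)\sigma_w/s_f .
\end{array}
\]
The labels, arities and weights are the same for all $f$ in the cell. The isometry, \eqref{eq:energy} and \eqref{eq:levels} give
\begin{equation}\label{eq:moments}
\sum_\ell\theta_f(\ell)^2=1,\qquad
\sum_\ell j(\ell)\theta_f(\ell)^2\le1-c,\qquad
\sum_\ell\wt(\ell)\theta_f(\ell)^2\le2+\frac C{D^2s_f^2}.
\end{equation}
For the last bound, the labels of stage $q\ge1$ have total squared amplitude at most $C4^{-q}/(Ds_f)^2$, and $\sum_q2^q4^{-q}<\infty$.

Now let $f_1,f_2$ lie in the cell, and put $r=\E G_{f_1}G_{f_2}$. Mehler's formula states that $\E H_j(G_{f_1})H_{j'}(G_{f_2})=r^j\mathbf 1\{j=j'\}$. So the isometry yields
\begin{equation}\label{eq:mehler}
r=\sum_\ell\theta_{f_1}(\ell)\,\theta_{f_2}(\ell)\,r^{j(\ell)} .
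\end{equation}
By \eqref{eq:moments} and Cauchy--Schwarz, the right side is a strict contraction of $[-1,1]$ as a function of $r$. Hence \eqref{eq:mehler} has only one solution in $[-1,1]$.

\textbf{Step 3: expansion over trees.} Let $\mathcal T$ be the set of finite rooted ordered trees with labelled vertices, in which a vertex with label $\ell$ has $j(\ell)$ children. For $T\in\mathcal T$, let $\Phi_f(T)$ be the product of the amplitudes of its vertices. Let $\wt(T)$ be the sum of their weights.

Consider the branching process in which each vertex independently draws label $\ell$ with probability $\theta_f(\ell)^2$ and has $j(\ell)$ children. It produces $T$ with probability $\Phi_f(T)^2$. By \eqref{eq:moments} it is subcritical, and its expected number of vertices is at most $1/c$. Therefore
\begin{equation}\label{eq:gw}
\sum_T\Phi_f(T)^2=1,\qquad
\sum_T\wt(T)\Phi_f(T)^2\le C\Bigl(1+\frac1{D^2s_f^2}\Bigr).
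\end{equation}

The sum $\sum_T\Phi_{f_1}(T)\Phi_{f_2}(T)$ converges absolutely and lies in $[-1,1]$. Splitting each tree at its root shows that this sum solves \eqref{eq:mehler}. It therefore equals $\E G_{f_1}G_{f_2}$. So the family $\{s_fG_f\}$ is isometric to the family $\{s_f\Phi_f\}\subset\ell^2(\mathcal T)$, and it suffices to approximate the latter.

\textbf{Step 4: counting monomials.} Discard the trees of weight greater than $D$. By \eqref{eq:gw} and Markov's inequality, the squared error is
\[
s_f^2\sum_{\wt(T)>D}\Phi_f(T)^2\le\frac{C(s_f^2+D^{-2})}D\le\frac C{D^3}.
\]
The number $\Phi_f(T)$ depends on $T$ only through the multiset of its labels. So each truncated vector lies in the space of functions on $\{T:\wt(T)\le D\}$ that depend only on this multiset. This space does not depend on $f$. Its dimension is at most the number of multisets of labels with total weight at most $D$, and that number is at most
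\[
2^D\prod_\ell\bigl(1-2^{-\wt(\ell)}\bigr)^{-1}\le2^D\exp\Bigl(2\sum_\ell2^{-\wt(\ell)}\Bigr).
\]
Finally,
\[
\sum_\ell2^{-\wt(\ell)}\le1+\sum_{j\ge0}2^{-j}\sum_{q\ge0}CD4^q\,2^{-2^q}\le CD .
\]
The dimension is therefore at most $e^{CD}$, as required.\hfill$\square$

\section{Proof of Theorem~\ref{thm:match}}\label{app:match}

The lower bound follows from the form of the AO dual solution. For the upper bound, we couple the channel noises with exactly Gaussian arrays, project these arrays onto $k$ dimensions, and then solve the AO.

\subsection{Lower Bound}
Let $E$ be the span of $w$ and all the $g_f$, so that $\dim E\le k+1$. By \eqref{eq:uao}, $u_f^{\rm AO}\in E$. Hence
\[
\dist(z_f-w,E)\le\norm{u_f-u_f^{\rm AO}}/\mu_f\le C\sqrt n\,\mathrm{Err}_f .
\]
By Lemma~\ref{lem:joint}, the Gram matrix of $\{(z_f-w)/\sqrt m:f\in\mathcal H_k\}$ converges to that of $\{\gamma_f:f\in\mathcal H_k\}$. Theorem~\ref{thm:width} shows that, w.h.p., this finite set has $(k+1)$-width at least $c(\log k)^{-3/2}$. That event does not involve the auxiliary family. This proves (i).

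\subsection{Upper Bound}
Put $\varepsilon=(\log k)^{-3/2}$. We take $k_0$ large, so that $\varepsilon$ is small.

\textbf{Step 1: discretization.} Choose $N$ so large that $Q_N(X_0)$ and $Q_N(W)$ are within $\varepsilon$ of $X_0$ and $W$ in $L^2$. Let $x_0^\circ=Q_N(x_0)$ and $w^\circ=Q_N(w)$. A superscript $\circ$ will refer to the model $y^\circ=Ax_0^\circ+w^\circ$. This model satisfies Assumption~\ref{asm:main} with moment bounds that do not depend on $k$, so the earlier results apply to it with uniform constants.

Let $\mathcal N$ be its set of representatives from Lemma~\ref{lem:net}(ii) at resolution $\lceil1/\varepsilon\rceil$. Since $\hat x_f$ is Lipschitz in $y$, w.h.p.
\begin{equation}\label{eq:close}
\sup_{f\in\F}\bigl(\norm{e_f-e^\circ_{\bar f}}+\norm{u_f-u^\circ_{\bar f}}\bigr)\le C\varepsilon\sqrt n .
\end{equation}

\textbf{Step 2: an exactly Gaussian coupling.} Let $Y$ be the pair of arrays $(v_f^\circ-x_0^\circ)_{f\in\mathcal N}$ and $(z_f^\circ-w^\circ)_{f\in\mathcal N}$. Condition on $(x_0^\circ,w^\circ)$. Let $\Pi$ be the group of pairs of row permutations that fix $x_0^\circ$ and $w^\circ$. The law of $A$ is invariant under permutations of its rows and columns, so the conditional law of $Y$ is $\Pi$-invariant.

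Draw, independently of everything else, a pair $Y'$ of independent arrays of the same sizes. Their rows are i.i.d.\ copies of $(\xi_f^\circ)_{f\in\mathcal N}$ and of $(\gamma_f^\circ)_{f\in\mathcal N}$, respectively. Let $Y''$ be a point of the $\Pi$-orbit of $Y'$ that is nearest to $Y$, with ties broken uniformly.

Given the orbit, the law of $Y''$ is $\Pi$-invariant, and hence uniform on the orbit. The same is true of $Y'$. So $Y''$ has the law of $Y'$, whatever the value of $(x_0^\circ,w^\circ)$. The construction uses $(x_0,w)$ only through $(x_0^\circ,w^\circ)$. Therefore $Y''$ is independent of $(x_0,w)$.

The vectors $x_0^\circ$ and $w^\circ$ have finitely many level sets. By Lemma~\ref{lem:joint}, on each level set the rows of $Y$ and of $Y'$ have the same limiting empirical law in quadratic Wasserstein distance. Between two empirical laws with equally many atoms, this distance is attained by a permutation. Thus the Frobenius distance between $Y''$ and $Y$ is $o(\sqrt n)$ in probability.

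\textbf{Step 3: projection.} By Theorem~\ref{thm:width}, the span of $\{\xi_f^\circ:f\in\mathcal N\}$ has a subspace of dimension at most $k$ that is within $C\varepsilon$ of each $\xi_f^\circ$. Write an orthonormal basis of this subspace as linear combinations of the $\xi_f^\circ$. Apply the same combinations to the columns of the first array of $Y''$. The results are independent standard Gaussian vectors $h_j$. If there are fewer than $k$, add independent ones.

For $f\in\mathcal N$, let $q(f)$ be the normalized coefficient vector of the projection of $\xi_f^\circ$, or any unit vector if that projection is zero. Construct the $g_j$ and $p(f)$ in the same way from the $\gamma_f^\circ$ and the second array. For a general $f\in\F$, use the pair of its representative $\bar f$. This defines a Gaussian rank-$k$ family.

Fix $f$, and abbreviate
\[
e=e_f,\quad u=u_f,\quad g=g_f,\quad h=h_f,\quad
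\tau=\tau^\circ_{\bar f},\quad\mu=\mu^\circ_{\bar f},\quad\sigma=\norm{\gamma^\circ_{\bar f}} .
\]
Steps 1--3 and Lemma~\ref{lem:joint} show that, w.h.p.\ and uniformly in $f$,
\begin{gather}
\norm{\mu e+A^\top u-\mu\tau h}+\norm{u-\mu(w+\sigma g)}\le C\varepsilon\sqrt n,\label{eq:chan}\\
\frac{\norm e}{\sqrt m}=\sigma+O(\varepsilon),\qquad
\frac{h^\top e}m=(1-\mu)\tau+O(\varepsilon).\label{eq:inner}
\end{gather}
The last relation uses $\delta^{-1}\E[\xi^\circ_{\bar f}U^\circ_{\bar f}]=(1-\mu)\tau^2$, which is Gaussian integration by parts.

\textbf{Step 4: solving the AO.} For $d\in\R^n$, put $L(d)=(\norm w^2+\norm d^2)^{1/2}$. There are finitely many distinct vectors $g$, each standard Gaussian and independent of $w$. So $\norm{a(d)}=(1+o(1))L(d)$ in probability, uniformly in $d$ and $f$. By \eqref{eq:inner},
\[
L(e)=\sqrt m\,(\tau+O(\varepsilon)),\qquad
b:=L(e)-\frac{h^\top e}{\sqrt m}=\sqrt m\,(\mu\tau+O(\varepsilon))\ge c\sqrt n .
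\]
The Hessian of $L$ at $d$ is at least $\norm w^2L(d)^{-3}I$. This bound for $\norm\Delta\le\sqrt n$, and convexity for larger $\Delta$, give
\[
b\Bigl(L(e+\Delta)-L(e)-\frac{e^\top\Delta}{L(e)}\Bigr)\ge c\min\{\norm\Delta^2,\sqrt n\norm\Delta\}.
\]

In \eqref{eq:theta}, use the inequality $\frac12t_+^2\ge bt-\frac12b^2$ and the PO condition $A^\top u\in\partial F(x_0+e)$. We obtain
\[
\Theta_f(e+\Delta)-\Theta_f(e)\ge\Bigl(\frac{be}{L(e)}-\frac{bh}{\sqrt m}+A^\top u\Bigr)^{\!\top}\Delta+c\min\{\norm\Delta^2,\sqrt n\norm\Delta\}-o(n+\sqrt n\norm\Delta).
\]
By \eqref{eq:chan}, the vector in parentheses has norm at most $C\varepsilon\sqrt n$. For small $\varepsilon$, the function $\Theta_f$ is therefore coercive, so it has a minimizer. Every minimizer satisfies $\norm{e_f^{\rm AO}-e}\le C\varepsilon\sqrt n$.

Substituting into \eqref{eq:uao} and using \eqref{eq:inner} gives $\norm{u_f^{\rm AO}-\mu(w+\sigma g)}\le C\varepsilon\sqrt n$. By \eqref{eq:chan}, $\norm{u_f^{\rm AO}-u}\le C\varepsilon\sqrt n$. All these bounds are uniform in $f$, which proves (ii).\hfill$\square$

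\section{Proof of Theorem~\ref{thm:query}}\label{app:query}

We show that an algorithm's error is at least a constant times the distance from the solution to the span of its queries. We then show that a greedy algorithm finds a nearly optimal span.

\subsection{Lower Bound}
Reveal $x_0$ and $w$ to the algorithm, and count $Ax_0$ as one extra product. Let $P$ and $Q$ be the projections onto the spans of the vectors multiplied by $A$ and by $A^\top$, respectively. Both have rank at most $k+1$. Given all the answers and the algorithm's randomness, $A$ is distributed as a known matrix plus $Q^\perp\tilde AP^\perp$, where $\tilde A$ is an independent copy of $A$. This follows by conditioning a Gaussian matrix on one linear measurement at a time.

Fix $f\in\mathcal H_k$, and put $r=A\tilde x_f-y$. Conditionally, $Q^\perp r$ is Gaussian with covariance $\norm{P^\perp\tilde x_f}^2Q^\perp/m$. A shift cannot increase the Gaussian measure of a centered ball. Hence $\norm{Q^\perp r}\ge\frac12\norm{P^\perp\tilde x_f}$ w.h.p.

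Now reveal $r$ as well, and let $P_1$ be the projection onto the span of $\tilde x_f$ and the range of $P$. The gradient $\nabla J_f(\tilde x_f)=A^\top r+\nabla F(\tilde x_f)$ is conditionally Gaussian with covariance $\norm{Q^\perp r}^2P_1^\perp/m$. The same argument gives, w.h.p.,
\[
\norm{\nabla J_f(\tilde x_f)}\ge c\norm{P^\perp\tilde x_f}.
\]
Since $f''\le C$, the left side is at most $C\norm{\tilde x_f-\hat x_f}$. Using $P^\perp x_0=0$, we conclude that
\[
\norm{P^\perp e_f}\le\norm{P^\perp\tilde x_f}+\norm{\tilde x_f-\hat x_f}\le C\norm{\tilde x_f-\hat x_f}.
\]
This holds w.h.p.\ for all $f$ in the finite set $\mathcal H_k$. The Gram matrix of the $e_f/\sqrt m$ converges to that of the $\gamma_f$, so Theorem~\ref{thm:width} proves (i).

\subsection{Upper Bound}
Let $k_1=\lfloor\sqrt k\rfloor$ and $\varepsilon=C_1(\log k)^{-3/2}$. Let $\mathcal N$ be the set of representatives from Lemma~\ref{lem:net}(ii) at resolution $\lceil1/\varepsilon\rceil$. If $C_1$ is large enough, Theorem~\ref{thm:width} and Lemma~\ref{lem:joint} show that, w.h.p., all $\hat x_f$ with $f\in\mathcal N$ lie within $\varepsilon\sqrt n$ of one space $E$ of dimension $k_1$. The algorithm does not know $E$.

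The algorithm computes $A^\top y$ and maintains a subspace $S$, initially $\{0\}$, on which it knows $A^\top A$. It can then evaluate every $R_f$ on $S$ with no further products. While some $f\in\mathcal N$ has $\min_SR_f>C_2\varepsilon\sqrt n$, it performs the following round.
\begin{enumerate}
\item Run proximal gradient descent for this $f$ from zero, with a small constant step size, to obtain a point $x$ with $\norm{x-\hat x_f}\le\varepsilon\sqrt n$.
\item Add $x$ to $S$, and compute $A^\top Ax$.
\end{enumerate}
Because $\lambda_{\min}(A^\top A)+\rho\ge c$, the proximal gradient map is a contraction with a constant factor less than one. So a round uses at most $C\log(1/\varepsilon)$ products. The algorithm stops in any case when its budget is spent.

By \eqref{eq:res}, we can choose $C_2$ so that each new point is at distance at least $8\varepsilon\sqrt n$ from the span of the earlier ones. Each point also has norm at most $C\sqrt n$ and lies within $2\varepsilon\sqrt n$ of $E$.

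Suppose that $K>k_1$ rounds occur, and consider the Gram matrix of these points divided by $n$. Its determinant is at least $(8\varepsilon)^{2K}$. Its trace is at most $CK$, and its $K-k_1$ smallest eigenvalues sum to at most $4K\varepsilon^2$. The inequality of arithmetic and geometric means gives
\[
(8\varepsilon)^{2K}\le\Bigl(\frac{CK}{k_1}\Bigr)^{k_1}\Bigl(\frac{4K\varepsilon^2}{K-k_1}\Bigr)^{K-k_1},
\qquad\text{so}\qquad
16^{K/k_1}\le\frac{C\,K}{k_1\varepsilon^2}.
\]
Thus $K\le Ck_1\log(1/\varepsilon)$. The total number of products is at most $C\sqrt k\log^2(1/\varepsilon)$, which is less than $k$ for $k\ge k_0$. So w.h.p.\ the loop ends within the budget.

For each $f\in\F$, the algorithm outputs a minimizer $\tilde x_f$ of $R_{\bar f}$ over the final $S$. By \eqref{eq:res} and Lemma~\ref{lem:net}(ii), $\norm{\tilde x_f-\hat x_f}\le C\varepsilon\sqrt n$ uniformly in $f$. This proves (ii).\hfill$\square$

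\end{document}
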